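\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hC}{\widehat C}

\title{Exact Covariance Structure and Optimal Computation\\ for L-Comoments of All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
L-comoments extend L-moments to multivariate data. Seenoi and Park recently made the joint finite-sample covariance of the second and third sample L-comoments explicit and computed its unbiased estimator in $O(n^2)$ time and memory, leaving efficient computation at order four open. We give one closed formula for the exact covariance at all orders, in any dimension and under arbitrary dependence between the variables. Each of its terms involves at most two observations. For every fixed order, we compute the unbiased covariance estimator in $O(n\log n)$ time and $O(n)$ memory, and we prove that this time is optimal for algebraic computation trees. The formula and the algorithm also cover tied data. As an application, we show that the $m$th sample L-comoment is mean-square consistent, uniformly over distributions with unit variance, if and only if $m^2/n-\frac12\log n-\frac32\log\log n\to-\infty$. We also prove that no unbiased covariance estimator is always positive semidefinite, whatever the sample size.
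\end{abstract}

\section{Introduction}
L-moments describe a distribution by expected linear combinations of order statistics \citep{Hosking1990}. They are often estimated from short records, so their finite-sample variability matters. In the univariate case, exact covariances and distribution-free unbiased estimators of them are due to \citet{ES2004}.

\citet{SX2007} introduced L-comoments and proved that their sample versions are asymptotically normal. The closest work to ours, and the strongest finite-sample result that we know, is that of \citet{SP2026}. Their Theorem~3.1 combines the overlap identity of \citet{Hoeffding1948} with three conditional kernels, derived one at a time, to give the covariance of the bivariate L-comoments of orders two and three. Their Proposition~5.1 evaluates the unbiased estimator of this covariance in $O(n^2)$ time and $O(n^2)$ memory. They point out that the kernels and the algorithm have to be developed anew for higher orders, more variables, trimming, or ties. Their Remark~4.7 leaves efficient evaluation open already at order four, which is used in the regional homogeneity tests of \citet{CO2007}.

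We improve on these results in three ways.
\begin{description}[leftmargin=0pt,font=\normalfont\itshape,itemsep=2pt]
\item[First,] Theorem~\ref{thm:exact} gives the exact covariance of any two sample L-comoments in closed form, for all orders up to the sample size. The expectations in the formula involve at most two observations and do not depend on $n$.
\item[Second,] we use the formula to find how much dependence can increase the variance of the $m$th sample L-comoment. For $m\le n^{5/9}$, the largest possible factor is of exact order $\min(m,n/m)^2$ (Theorem~\ref{thm:worst}). This gives a necessary and sufficient condition for uniform consistency when $m$ grows with $n$.
\item[Third,] we compute the unbiased covariance estimator in $O(n\log n)$ time and $O(n)$ memory at every fixed order (Theorem~\ref{thm:fast}), and we prove a matching lower bound on the time (Theorem~\ref{thm:lower}). This settles the order-four problem and improves both time and memory at the orders treated before.
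\end{description}
In addition, we show that the indefinite estimates seen in the simulations of \citet{SP2026} cannot be avoided by any unbiased estimator (Theorem~\ref{thm:nopsd}).

Several of our tools are classical. The covariance formula rests on the Hoeffding decomposition. Its expansion in powers of a covariance of indicators is the device behind the bivariate binomial expansion of \citet{AG1935}. Sorting by one coordinate while updating a tree over the other is a familiar route to fast dependence statistics; see \citet{HS2016} and \citet{EL2021}. In particular, \citet{HS2016} evaluate $\sum_{i,j}|X_i-X_j||Y_i-Y_j|$, the only difficult sum at order two, in $O(n\log n)$ time. No comparable method is known for general rank-based U-statistics: counting patterns of length four is already equivalent to counting four-cycles in sparse graphs \citep{DG2020}. Our algorithm works because the statistic needed here factors into $2\times2$ matrices at every order.

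Section~\ref{sec:def} fixes notation, and Section~\ref{sec:exact} proves the covariance formula. Section~\ref{sec:est} treats variance bounds and estimation, and Section~\ref{sec:comp} treats computation and ties. Section~\ref{sec:num} gives two examples. Sections~\ref{sec:disc} and~\ref{sec:concl} contain a discussion and the conclusion. The variance bounds are proved in the appendix.

\section{Directional L-comoments and their sample versions}\label{sec:def}

\subsection{Definitions}
Let $Z,Z_0,Z_1,Z_2,\ldots$ be independent and identically distributed vectors in $\mathbb R^d$ with finite second moments. The sample is $Z_1,\ldots,Z_n$. The margins are assumed continuous until Section~\ref{sec:ties}. We write $(n)_k=n(n-1)\cdots(n-k+1)$. The shifted Legendre polynomials are
\[
P_r(u)=\sum_{k=0}^rp^*_{r,k}u^k,\qquad p^*_{r,k}=(-1)^{r-k}\binom rk\binom{r+k}k,
\]
and $P_r^{(k)}$ is the $k$th derivative of $P_r$.

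A \emph{direction} $a=[AS]$ consists of a measured coordinate $A$ and a ranking coordinate $S$ of $Z$. With $U=F_S(S)$, the $m$th L-comoment in this direction is
\[
\lambda_m^a=\E\{AP_{m-1}(U)\},\qquad m\ge1 .
\]
A second direction is written $b=[BT]$, with $V=F_T(T)$. Any of $A,S,B,T$ may coincide. Thus $m=1$ gives means, $A=S$ gives univariate L-moments, and $a=[XY]$, $b=[YX]$ are the two directions of a pair $(X,Y)$.

\subsection{Estimation of L-comoments}
Put $\iota_{ih}=\ind(S_h<S_i)$ and $\jmath_{ih}=\ind(T_h<T_i)$. For $m\le n$, the usual unbiased estimator \citep{Hosking1990,SX2007} can be written as
\begin{equation}\label{eq:def}
\hl_m^a=\sum_{k=0}^{m-1}\frac{p^*_{m-1,k}}{(n)_{k+1}}
\sum_{i,h_1,\ldots,h_k\ \mathrm{distinct}}A_i\,\iota_{ih_1}\cdots\iota_{ih_k}.
\end{equation}
Let $A_{[q:n]}$ be the value of $A$ in the observation with $S$-rank $q$, called its concomitant. Summing over $h_1,\ldots,h_k$ gives the familiar form
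\begin{equation}\label{eq:weights}
\hl_m^a=\sum_{q=1}^nw^{(n)}_{m,q}A_{[q:n]},\qquad
w^{(n)}_{m,q}=\frac1n\sum_{k=0}^{m-1}p^*_{m-1,k}\frac{(q-1)_k}{(n-1)_k}.
\end{equation}
Here $w^{(n)}_{m,1}=(-1)^{m-1}/n$ and $w^{(n)}_{m,n}=1/n$. The weights sum to $\int_0^1P_{m-1}$, which is zero for $m\ge2$.

Let $H_m^a$ denote \eqref{eq:def} for a sample of size $m$. Then $\hl_m^a$ is the average of $H_m^a(Z_I)$ over all $m$-subsets $I$, where $Z_I=(Z_i)_{i\in I}$. For $n>m$ it is therefore the average of its $n$ leave-one-out versions, so that
\begin{equation}\label{eq:rec}
nw^{(n)}_{m,q}=(q-1)w^{(n-1)}_{m,q-1}+(n-q)w^{(n-1)}_{m,q}.
\end{equation}

\section{Exact finite-sample covariance}\label{sec:exact}
Fix orders $m,s$ and directions $a=[AS]$, $b=[BT]$. Define
\begin{gather*}
A_{k,i}=A_iP_{m-1}^{(k)}(U_i),\qquad B_{k,i}=B_iP_{s-1}^{(k)}(V_i),\qquad
\xi_{ih}=\iota_{ih}-U_i,\qquad \eta_{ih}=\jmath_{ih}-V_i,\\
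\Delta(u,v)=\Pr(U\le u,V\le v)-uv,\qquad \Delta_{ij}=\Delta(U_i,V_j).
\end{gather*}
Thus $\Delta$ is the copula of the two ranking variables minus the independence copula. For $h\notin\{i,j\}$, with $i=j$ allowed,
\begin{equation}\label{eq:three}
\E(\xi_{ih}\mid Z_i)=0,\qquad \E(\eta_{jh}\mid Z_j)=0,\qquad
\E(\xi_{ih}\eta_{jh}\mid Z_i,Z_j)=\Delta_{ij}.
\end{equation}

\begin{theorem}[Explicit joint covariance for all orders]\label{thm:exact}
For all directions $a,b$ and all $1\le m,s\le n$,
\begin{equation}\label{eq:main}
\Cov(\hl_m^a,\hl_s^b)=\sum_{c=1}^{\min(m,s)}\frac{\Theta_c}{c!\,(n)_c},
\end{equation}
where
\begin{equation}\label{eq:Theta}
\begin{aligned}
\Theta_c={}&c\,\E\bigl(A_{c-1,1}B_{c-1,1}\Delta_{11}^{c-1}\bigr)+\E\bigl(A_{c,1}B_{c,2}\Delta_{12}^{c}\bigr)\\
&+c\,\E\bigl\{\bigl(A_{c,1}B_{c-1,2}\,\xi_{12}+A_{c-1,1}B_{c,2}\,\eta_{21}-A_{c-1,1}B_{c-1,2}\bigr)\Delta_{12}^{c-1}\bigr\}\\
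&+c(c-1)\,\E\bigl(A_{c-1,1}B_{c-1,2}\,\xi_{12}\eta_{21}\Delta_{12}^{c-2}\bigr).
\end{aligned}
\end{equation}
Zeroth powers equal one, and the last line is omitted for $c=1$. For each $c$, the matrix of the numbers $\Theta_c$, indexed by $(m,a)$ and $(s,b)$, is positive semidefinite (PSD).
\end{theorem}

\begin{proof}
For an index set $K$ and $i\notin K$, put
\[
f_{i,K}=A_{|K|,i}\prod_{h\in K}\xi_{ih},\qquad \bar f_K=\E(f_{0,K}\mid Z_K).
\]
We call $i$ the \emph{anchor} of $f_{i,K}$. For a nonempty set $I\subset\{1,\ldots,n\}$, put
\begin{equation}\label{eq:psi}
\psi_I=\bar f_I+\rho_I,\qquad \rho_I=\sum_{i\in I}\bigl(f_{i,I\setminus i}-\bar f_{I\setminus i}\bigr).
\end{equation}
These variables are square integrable and do not depend on $n$. Also $\psi_I=0$ for $|I|>m$.

\emph{Step 1 (expansion).} Substitute $\iota_{ih}=U_i+\xi_{ih}$ in \eqref{eq:def}. For $|K|=l\le k$, the term $A_iU_i^{k-l}\prod_{h\in K}\xi_{ih}$ arises once from each tuple $(h_1,\ldots,h_k)$ that contains $K$ and avoids $i$. There are $(k)_l(n-1-l)_{k-l}$ such tuples, and $(n)_{k+1}=(n)_{l+1}(n-1-l)_{k-l}$. Since $\sum_kp^*_{m-1,k}(k)_lu^{k-l}=P^{(l)}_{m-1}(u)$, we obtain
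\[
\hl_m^a=\sum_{i=1}^n\sum_{K\not\ni i}\frac{f_{i,K}}{(n)_{|K|+1}} .
\]
Write $f_{i,K}=\bar f_K+(f_{i,K}-\bar f_K)$. Each $K$ has $n-|K|$ possible anchors, $\bar f_\varnothing=\lambda_m^a$, and $\bar f_K=0$ for $|K|\ge m$. Hence
\begin{equation}\label{eq:hoeff}
\hl_m^a=\lambda_m^a+\sum_{I\ne\varnothing}\frac{\psi_I}{(n)_{|I|}} .
\end{equation}

\emph{Step 2 (orthogonality).} By \eqref{eq:three}, both $f_{i,K}$ and $\bar f_K$ integrate to zero over any $Z_h$ with $h\in K$. Their difference also integrates to zero over $Z_i$. Thus $\psi_I$ integrates to zero over each of its arguments, and \eqref{eq:hoeff} is the Hoeffding decomposition. Let $g_{j,K}$, $\bar g_K$ and $\widetilde\psi_I$ be the corresponding variables for $\hl_s^b$. Then $\E(\psi_I\widetilde\psi_J)=0$ for $I\ne J$. As $\binom nc/(n)_c^2=1/\{c!\,(n)_c\}$, it remains to show that $\E(\psi_I\widetilde\psi_I)=\Theta_c$ for $|I|=c$. This also exhibits the $\Theta_c$ as the entries of a Gram matrix.

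\emph{Step 3 (inner products).} Write $f_i^\circ=f_{i,I\setminus i}-\bar f_{I\setminus i}$, and define $g_j^\circ$ likewise. In a product of an $f$-term and a $g$-term, represent each barred term by means of its own fresh anchor, and condition on the anchors. The other observations are then independent. By \eqref{eq:three}, each contributes a factor $\Delta$ if it occurs in both terms, and a factor zero if it occurs in only one. For $i,j\in I$ this gives
\begin{align*}
\E(\bar f_I\bar g_I)&=\E(A_{c,1}B_{c,2}\Delta_{12}^c),\\
\E(\bar f_Ig_j^\circ)&=\E(A_{c,1}B_{c-1,2}\,\xi_{12}\Delta_{12}^{c-1}),\\
\E(f_i^\circ\bar g_I)&=\E(A_{c-1,1}B_{c,2}\,\eta_{21}\Delta_{12}^{c-1}),\\
\E(f_i^\circ g_i^\circ)&=\E(A_{c-1,1}B_{c-1,1}\Delta_{11}^{c-1})-\E(A_{c-1,1}B_{c-1,2}\Delta_{12}^{c-1}),\\
\E(f_i^\circ g_j^\circ)&=\E(A_{c-1,1}B_{c-1,2}\,\xi_{12}\eta_{21}\Delta_{12}^{c-2})\qquad(i\ne j).
\end{align*}
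These five types occur $1$, $c$, $c$, $c$ and $c(c-1)$ times in $\E(\psi_I\widetilde\psi_I)$. Their sum is \eqref{eq:Theta}.
\end{proof}

\begin{remark}[Other weights]\label{rem:weights}
The proof uses only the degrees of $P_{m-1}$ and $P_{s-1}$, so they may be replaced by arbitrary polynomials of degrees less than $m$ and $s$. The functions $q\mapsto(q-1)_k$, $0\le k<n$, span $\mathbb R^n$. Hence the formula covers any two linear combinations of concomitants, even with different ranking variables. Trimmed L-comoments are an example.
\end{remark}

\subsection{The conditional kernels}
\begin{corollary}[Conditional kernels of all orders]
The conditional kernels $M^a_{m,c}=\E\{H_m^a(Z_1,\ldots,Z_m)\mid Z_1,\ldots,Z_c\}$ satisfy, for $c\le\min(m,s)$,
\[
M_{m,c}^a=\lambda_m^a+\sum_{\varnothing\ne I\subset\{1,\ldots,c\}}\frac{\psi_I}{(m)_{|I|}},\qquad
\Cov(M^a_{m,c},M^b_{s,c})=\sum_{j=1}^c\binom cj\frac{\Theta_j}{(m)_j(s)_j}.
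\]
\end{corollary}
\begin{proof}
Take $n=m$ in \eqref{eq:hoeff} and apply Step~2.
\end{proof}
For $d=2$ and $m,s\in\{2,3\}$, these are the kernels and the overlap covariances in Theorem~3.1 of \citet{SP2026}.

\subsection{Exact covariance under independence}
Put $r=m-1$. The derivatives of the Legendre polynomials are Gegenbauer polynomials, and they satisfy \citep[Section~4.7]{Szego1975}
\begin{equation}\label{eq:Nk}
\int_0^1P_r^{(k)}(u)P_{r'}^{(k)}(u)\{u(1-u)\}^k\,du=\ind(r=r')N_k,\qquad
N_k=\frac{(r+k)!}{(2r+1)(r-k)!},
\end{equation}
for $0\le k\le r$. Define
\begin{equation}\label{eq:nu}
\nu_{m,n}=\frac1{(2m-1)n}\prod_{j=1}^{m-1}\frac{n+j}{n-j},\qquad
\pi_k=\binom{r+k}k\binom{n-1-k}{r-k}\Big/\binom{n+r}r .
\end{equation}
The numbers $\pi_0,\ldots,\pi_r$ form the beta-binomial distribution with $r$ trials and parameters $r+1$ and $n-r$. Cancelling factorials shows that
\begin{equation}\label{eq:pi}
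\frac{N_k}{k!\,(n)_{k+1}}=\nu_{m,n}\,\pi_k .
\end{equation}

\begin{corollary}[Independence]\label{cor:indep}
(i) If the ranking variables $S$ and $T$ are independent, then $\Theta_c=0$ for $c\ge3$, however $A$ and $B$ depend on them.
(ii) If $X$ and $Y$ are independent and $2\le m,s\le n$, then
$\Cov(\hl_m^{[XY]},\hl_s^{[XY]})=\ind(m=s)\,\nu_{m,n}\Var(X)$.
\end{corollary}
\begin{proof}
In (i), $\Delta$ vanishes identically. In (ii), we may assume $\E(X)=0$. Only the first term of \eqref{eq:Theta} then remains, and $\Delta_{11}=U_1(1-U_1)$. So $\Theta_c=\ind(m=s)\,cN_{c-1}\Var(X)$, and \eqref{eq:pi} gives the result.
\end{proof}
Part (ii) is the classical orthogonality of the weights \eqref{eq:weights}, and \citet{SP2026} record it for orders up to four. We use it as the baseline in the next section.

\section{Variance bounds and covariance estimation}\label{sec:est}

\subsection{The largest possible variance}
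Estimation with a growing number of L-moments \citep{ACM2022} raises the question of how many orders a sample can support. For $2\le m\le n$, let
\[
W_{m,n}=\sup\frac{\Var(\hl_m^{[XY]})}{\Var(X)},
\]
where the supremum is over all distributions of $(X,Y)$ with continuous margins and finite variances. We write $\asymp$ when the ratio of the two sides lies between two positive absolute constants.

\begin{theorem}[Largest variance]\label{thm:worst}
For all $2\le m\le n$, we have $\nu_{m,n}\le W_{m,n}\le6m^2\nu_{m,n}$. For $2\le m\le n^{5/9}$,
\begin{equation}\label{eq:worst}
W_{m,n}\asymp\min\Bigl(m,\frac nm\Bigr)^2\nu_{m,n}\asymp\min\Bigl(\frac mn,\frac n{m^3}\Bigr)\exp\Bigl(\frac{m^2}n\Bigr).
\end{equation}
\end{theorem}
The proof, in Appendix~\ref{app}, bounds the components \eqref{eq:psi} uniformly in the order.

\begin{corollary}[Threshold for uniform consistency]\label{cor:threshold}
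Let $2\le m=m_n\le n$. Then $W_{m,n}\to0$ if and only if
\begin{equation}\label{eq:threshold}
\frac{m^2}n-\frac12\log n-\frac32\log\log n\to-\infty .
\end{equation}
\end{corollary}
\begin{proof}
Put $z=m^2/n$ and $z_n=\frac12\log n+\frac32\log\log n$. By passing to subsequences, it suffices to treat three ranges. If $z\le3$, both statements hold. If $m>n^{5/9}$, both fail, because $\nu_{m,n}\ge\exp\{m(m-1)/n\}/(2n^2)\to\infty$. In the remaining range, \eqref{eq:worst} gives
\[
\log W_{m,n}=z-\tfrac32\log z-\tfrac12\log n+O(1)=\phi(z)-\phi(z_n)+O(1),
\]
where $\phi(z)=z-\frac32\log z$. The claim follows because $\frac12\le\phi'\le1$ on $[3,\infty)$.
\end{proof}
Under independence, the transition occurs at $m^2\sim\frac32n\log n$. Dependence can thus reduce the number of usable orders by a factor of $\sqrt3$, and asymptotically by no more.

\subsection{Unbiased estimation and positive semidefiniteness}
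For $n\ge m+s$, the standard disjoint-subset construction, as in Theorem~4.8 of \citet{SP2026}, is
\begin{equation}\label{eq:Chat}
\hC^{ab}_{ms}=\hl_m^a\hl_s^b-D^{ab}_{ms},\qquad
D_{ms}^{ab}=\frac1{\binom nm\binom{n-m}s}\sum_{\substack{|I|=m,\ |J|=s\\ I\cap J=\varnothing}}H_m^a(Z_I)H_s^b(Z_J).
\end{equation}
Each summand has mean $\lambda_m^a\lambda_s^b$, so $\hC^{ab}_{ms}$ is unbiased for \eqref{eq:main}. In the simulations of \citet{SP2026}, about $99\%$ of the resulting matrices were indefinite at $n=20$. The next theorem shows that neither a larger sample nor another unbiased estimator can guarantee even a nonnegative diagonal.

\begin{theorem}[No PSD unbiased estimator]\label{thm:nopsd}
Let $2\le m\le n$. No nonnegative statistic is unbiased for $\Var(\hl_m^{[XY]})$ under all bivariate distributions with a density and bounded support. If $n<2m$, no unbiased estimator exists at all.
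\end{theorem}
\begin{proof}
\emph{Step 1 ($n<2m$).} Mix the uniform distributions on $(0,2)\times(-1,0)$ and $(-1,1)\times(0,1)$ with weights $t$ and $1-t$. Then $\lambda_m^{[XY]}=\int_0^tP_{m-1}$, whose square has degree $2m$ in $t$. An unbiased variance estimator would give an unbiased estimator of this square. However, the mean of any integrable statistic is a polynomial of degree at most $n$ in $t$.

\emph{Step 2 (a negative value of $\hC$).} Let $n\ge2m$. Write $\hC$ and $D$ for \eqref{eq:Chat} with $s=m$ and $a=b=[XY]$, and write $w_q=w_{m,q}^{(n)}$. The weights for sample size $n-1$ sum to zero, and the last one is positive. So there is a $q\in\{2,\ldots,n-1\}$ with
\[
\alpha:=w^{(n-1)}_{m,q-1}\le0<\beta:=w^{(n-1)}_{m,q}.
\]
Take $Y_1<\cdots<Y_n$, $X_1=x/w_1$, $X_q=1$, $X_n=y/w_n$, and all other $X_i=0$.

In a uniformly chosen disjoint pair $(I,J)$, the event $1\in I$ has probability $m/n$. Given this event, $X_1$ has coefficient $(-1)^{m-1}/m$ in $H_m^a(Z_I)$, and $J$ is uniform among the $m$-subsets of $\{2,\ldots,n\}$. Hence $X_1X_j$ has coefficient $2w_1w^{(n-1)}_{m,j-1}$ in $D$. In the same way, $X_nX_j$ has coefficient $2w_nw^{(n-1)}_{m,j}$. No squares occur in $D$, so
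\[
\hC=(x+y+w_q)^2-2\alpha x-2\beta y-\frac{2n}{n-1}xy
=x^2+y^2-2\gamma xy+2\delta_1x-2\delta_2y+w_q^2,
\]
where $\gamma=1/(n-1)$, $\delta_1=w_q-\alpha$ and $\delta_2=\beta-w_q$. The minimum over $(x,y)$ equals
\[
w_q^2-\delta_1^2-\frac{(\delta_2-\gamma\delta_1)^2}{1-\gamma^2}
=w_q^2-\delta_2^2-\frac{(\delta_1-\gamma\delta_2)^2}{1-\gamma^2}.
\]
If $w_q\le0$, then $\delta_2>|w_q|$. If $w_q>0$ and $\alpha<0$, then $\delta_1>w_q$. If $\alpha=0$, then \eqref{eq:rec} gives $\delta_1=w_q=(n-q)\beta/n$ and $\delta_2=q\beta/n>\gamma\delta_1$. In each case the minimum is negative. By continuity, $\hC<0$ on a product of $n$ small open squares.

\emph{Step 3 (other estimators).} We use the argument of \citet{Halmos1946}. Let $F_i$ be uniform on the $i$th square, and suppose that $\widetilde C\ge0$ is unbiased. The mean of $\widetilde C-\hC$ under the mixture $\sum_it_iF_i$ is a homogeneous polynomial in $t_1,\ldots,t_n$. It vanishes on the simplex, and hence identically. But its coefficient of $t_1\cdots t_n$ is positive, because $\hC$ is symmetric and negative on the product of the squares. This is a contradiction.
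\end{proof}

\section{Computation of the covariance estimator}\label{sec:comp}
As in \citet{SP2026}, time means the number of arithmetic operations and comparisons, and memory means the number of stored real numbers.

\subsection{Fast evaluation}
All pairs of orders can be read from one polynomial in two indeterminates:
\begin{equation}\label{eq:G}
G(x,y)=\sum_{i=1}^nA_iG_i(x,y),\qquad
G_i(x,y)=\sum_{j\ne i}B_j\prod_{h\ne i,j}(1+x\,\iota_{ih}+y\,\jmath_{jh}).
\end{equation}

\begin{theorem}[Near-linear evaluation at all orders]\label{thm:fast}
For $n\ge m+s$,
\begin{equation}\label{eq:DG}
D^{ab}_{ms}=\sum_{k=0}^{m-1}\sum_{l=0}^{s-1}p^*_{m-1,k}\,p^*_{s-1,l}\,\frac{k!\,l!}{(n)_{k+l+2}}\,[x^ky^l]G(x,y),
\end{equation}
where $[x^ky^l]$ extracts a coefficient. For tie-free data and $2\le L\le n/2$, the $L^2$ entries $\hC^{ab}_{ms}$ with $m,s\le L$ can be computed together in $O(L^2\log L\cdot n\log n)$ time and $O(L^2n)$ memory. In particular, for fixed $L$ and $d$, the full unbiased covariance matrix of all means, L-moments and L-comoments of order at most $L$ takes $O(n\log n)$ time and $O(n)$ memory.
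\end{theorem}

\begin{proof}
\emph{Step 1 (generating function).} Expand both kernels in \eqref{eq:Chat} by \eqref{eq:def}. The term multiplying $p^*_{m-1,k}p^*_{s-1,l}$ is the mean of
\[
A_iB_j\,\iota_{ih_1}\cdots\iota_{ih_k}\,\jmath_{jh'_1}\cdots\jmath_{jh'_l}
\]
when $(I,J)$ is a uniform disjoint pair, $(i,h_1,\ldots,h_k)$ is drawn without replacement from $I$, and $(j,h'_1,\ldots,h'_l)$ is drawn without replacement from $J$. By symmetry, the combined tuple is uniform among the $(n)_{k+l+2}$ tuples of distinct indices. The coefficient $[x^ky^l]G$ sums the same products over $i\ne j$ and over disjoint unordered sets $\{h_1,\ldots,h_k\}$ and $\{h_1',\ldots,h_l'\}$ that avoid $i$ and $j$. This proves \eqref{eq:DG}.

\emph{Step 2 (matrix product).} Relabel the sample so that $T_1<\cdots<T_n$. Let $\mathsf R_{ii}$ be the $2\times2$ identity matrix, and for $h\ne i$ let
\begin{equation}\label{eq:R}
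\mathsf R_{ih}=\begin{pmatrix}e_h+y&B_h\\0&e_h\end{pmatrix},\qquad e_h=1+x\,\iota_{ih}.
\end{equation}
The upper-right entry of $\mathsf R_{i1}\mathsf R_{i2}\cdots\mathsf R_{in}$ is
\[
\sum_{j\ne i}B_j\prod_{h<j,\ h\ne i}(e_h+y)\prod_{h>j,\ h\ne i}e_h=G_i(x,y).
\]

\emph{Step 3 (sweep).} Work in the ring $\mathbb R[x,y]/(x^L,y^L)$. Build a balanced binary tree whose $h$th leaf holds the matrix in \eqref{eq:R} with $e_h=1$, and whose inner nodes hold the ordered products of their two children. Visit the indices $i$ in increasing order of $S_i$, and at each visit do the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Put the identity matrix in leaf $i$, and recompute its ancestors.
\item Add $A_i$ times the upper-right entry of the root to a running sum.
\item Put the matrix in \eqref{eq:R} with $e_i=1+x$ and entry $B_i$ in leaf $i$, and recompute its ancestors.
\end{enumerate}
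At stage (b), the indices visited earlier are exactly those with $\iota_{ih}=1$. The leaves therefore hold $\mathsf R_{i1},\ldots,\mathsf R_{in}$, and the final sum is $G$ modulo $(x^L,y^L)$.

\emph{Step 4 (cost).} The tree stores $O(n)$ ring elements, and the sweep uses $O(n\log n)$ ring operations. The substitution $y=x^{2L}$ turns a ring multiplication into a product of univariate polynomials of degree less than $2L^2$. This takes $O(L^2\log L)$ operations by the fast Fourier transform; for fixed $L$, ordinary multiplication suffices. The sums \eqref{eq:DG} are two products of $L\times L$ matrices and cost $O(L^3)=O(L^2n)$. Sorting and \eqref{eq:weights} cost $O(n\log n+L^2n)$.
\end{proof}

\subsection{Optimality}
An algebraic computation tree performs the operations $+,-,\times,\div$ on real inputs and constants, and branches on the sign of a computed value \citep{BenOr1983}. The algorithm above is of this form.

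\begin{theorem}[Lower bound]\label{thm:lower}
Let $3\le m+s\le n$, and let $a,b$ be any directions. Every algebraic computation tree that evaluates $\hC^{ab}_{ms}$ on all tie-free samples has depth at least $\log_3\{n!/(m+s-2)^n\}$. Hence, for fixed orders, every entry other than a covariance of two means has time complexity of exact order $n\log n$.
\end{theorem}
\begin{proof}
For a permutation $\sigma$, consider the open set of samples in which observation $i$ has rank $\sigma(i)$ in every coordinate. On this set, $\hC^{ab}_{ms}$ is a polynomial $\Phi_\sigma$ in the inputs. The monomial $A_iB_i$ does not occur in $D^{ab}_{ms}$, so its coefficient in $\Phi_\sigma$ is $w^{(n)}_{m,\sigma(i)}w^{(n)}_{s,\sigma(i)}$.

By \eqref{eq:weights}, $q\mapsto w^{(n)}_{m,q}w^{(n)}_{s,q}$ is a polynomial of degree $k=m+s-2\ge1$. Its level sets in $\{1,\ldots,n\}$ therefore have sizes $n_1,n_2,\ldots\le k$. At most $\prod_jn_j!\le k^n$ permutations can share the same $\Phi_\sigma$, so there are at least $n!/k^n$ distinct polynomials.

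Each leaf of the tree outputs one rational function. For each $\sigma$, some leaf receives a subset of positive measure of the corresponding open set, and its function must then equal $\Phi_\sigma$. A tree of depth $h$ has at most $3^h$ leaves, which gives the bound.
\end{proof}

\subsection{Ties}\label{sec:ties}
We now allow arbitrary margins. We adopt the convention mentioned by \citet{SP2026}, in which each kernel is averaged over all orderings of its tied ranking values. For $t,t'\in[0,1]$, put
\[
\iota^t_{ih}=\ind(S_h<S_i)+t\,\ind(S_h=S_i),\qquad \jmath^{t'}_{ih}=\ind(T_h<T_i)+t'\,\ind(T_h=T_i).
\]
Let $\Theta_c(t,t')$ be \eqref{eq:Theta} with these in place of $\iota$ and $\jmath$, with $U_i=\E(\iota^t_{i0}\mid Z_i)$ and $V_i=\E(\jmath^{t'}_{i0}\mid Z_i)$, and with $\Delta_{ij}$ defined by \eqref{eq:three}.

\begin{proposition}[Arbitrary margins]
Formula \eqref{eq:main} holds with $\Theta_c=\int_0^1\!\int_0^1\Theta_c(t,t')\,dt\,dt'$. For fixed $L$ and $d$, the full unbiased covariance matrix can still be computed in $O(n\log n)$ time and $O(n)$ memory.
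\end{proposition}
\begin{proof}
Break the ties within a kernel by independent uniform variables, and condition on the value $t$ of the variable attached to $i$. The average of $\iota_{ih_1}\cdots\iota_{ih_k}$ is then $\int_0^1\iota^t_{ih_1}\cdots\iota^t_{ih_k}\,dt$. So $\hl_m^a$ is the integral over $t$ of \eqref{eq:def} with $\iota^t$ in place of $\iota$. The proof of Theorem~\ref{thm:exact} uses only \eqref{eq:def}, \eqref{eq:three} and the boundedness of $\iota$ and $\jmath$. The first claim follows by bilinearity and Fubini's theorem.

Likewise, \eqref{eq:DG} holds with $G$ integrated over $(t,t')$. The required coefficients are polynomials of degree less than $L$ in each of $t$ and $t'$. An $L$-point interpolatory quadrature rule in each variable is therefore exact, and we may fix $(t,t')$.

Put $e_h=1+x\iota^t_{ih}$. In Step~2 above, use one matrix for each class of equal $T$ values, namely
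\[
\begin{pmatrix}\prod_h(e_h+y)&\sum_jB_j\prod_{h\ne j}(e_h+t'y)\\0&\prod_he_h\end{pmatrix},
\]
where $h$ and $j$ run over the class with $i$ removed. The upper-right entry of the ordered product is again $G_i$. Each of the three nonzero entries is maintained by a product tree over the class. For the upper-right entry, the leaves are the matrices
$\bigl(\begin{smallmatrix}e_h+t'y&B_h\\0&e_h+t'y\end{smallmatrix}\bigr)$.
Sweep through the classes of equal $S$ values in increasing order. Each observation passes through the states $e_h=1$, $e_h=1+tx$, removed, $e_h=1+tx$, and $e_h=1+x$. There are thus $4n$ updates, each taking $O(\log n)$ ring operations, and the trees have total size $O(n)$.
\end{proof}

\section{Numerical examples}\label{sec:num}
The two examples below use exact arithmetic and can be checked by hand.

For the covariance formula, let $A=S=B=T$ be uniform on $(0,1)$, and let $m=s=2$. The nonzero terms of \eqref{eq:Theta} give
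\[
\Theta_1=\tfrac2{15}+\tfrac4{45}-\tfrac{17}{180}-\tfrac{17}{180}-\tfrac1{36}=\tfrac1{180},\qquad
\Theta_2=\tfrac25-\tfrac8{45}-\tfrac8{45}=\tfrac2{45}.
\]
Hence the sample L-scale has variance $(n+3)/\{180n(n-1)\}$. This is one quarter of the classical variance of Gini's mean difference for uniform data.

For the algorithm, take the four pairs $(X_i,Y_i)=(1,2),(2,1),(3,5),(5,3)$, with $a=[XY]$, $b=[YX]$ and $L=2$. The sweep produces the following values.
\begin{center}
\begin{tabular}{ccl}
\toprule
$i$&$A_i$&$G_i$ modulo $(x^2,y^2)$\\
\midrule
2&2&$10+11y$\\
1&1&$9+8x+11y+3xy$\\
4&5&$8+13x+11y+10xy$\\
3&3&$6+12x+7y+7xy$\\
\bottomrule
\end{tabular}
\end{center}
Thus $G=87+109x+109y+74xy$, and \eqref{eq:DG} gives
$D_{22}^{ab}=\frac{87}{12}-4\cdot\frac{109}{24}+4\cdot\frac{74}{24}=\frac{17}{12}$.
Direct averaging over the six disjoint pairs gives
$\frac16(\frac12+\frac12+1+\frac94+4+\frac14)=\frac{17}{12}$ as well.

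\section{Discussion}\label{sec:disc}
Regional frequency analysis uses L-comoments up to order four \citep{CO2007}. By Theorem~\ref{thm:fast}, their unbiased covariance estimator has the same order of cost as sorting the data, and hence as the asymptotic projection estimator of \citet{SP2026}. The algorithm also applies to the other polynomial weights of Remark~\ref{rem:weights}, since $G$ does not depend on the weights. By Theorem~\ref{thm:nopsd}, every distribution-free PSD correction must give up exact unbiasedness.

Some limits should be noted. The complexity results count exact arithmetic operations; we have not studied running times or rounding errors. Cancellation in \eqref{eq:Chat} and \eqref{eq:DG} may call for extended precision at high orders. The lower bound concerns the dependence on $n$, not on $L$. The two-sided estimate \eqref{eq:worst} is proved only for $m\le n^{5/9}$, although beyond that range $W_{m,n}$ already grows faster than every power of $n$. Finally, the distributions that attain its order depend on $m$ and $n$, so a fixed smooth model may behave better.

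\section{Conclusion}\label{sec:concl}
The exact covariance of sample L-comoments of any orders is a finite series in the copula of the two ranking variables, with coefficients that involve at most two observations. This structure determines how fast the order may grow under uniform consistency. At each fixed order, the unbiased covariance estimator can be computed in optimal time $O(n\log n)$ and in linear memory, with or without ties.

\appendix
\section{Proof of Theorem~\ref{thm:worst}}\label{app}
Write $\nu=\nu_{m,n}$, $r=m-1$, $\ell=r(r+1)$, $\omega=r+\frac12$ and $\theta=\ell/n$. The letter $C$ denotes positive absolute constants, and $\|\cdot\|$ is the $L^2$ norm. Since $\hl_m^{[XY]}$ is translation invariant in $X$, $W_{m,n}$ is the supremum of its variance subject to $\E(X^2)\le1$. Assume this, and put $\mu(u)=\E(X\mid U=u)$, so that $\int_0^1\mu^2\le1$.

For $0\le k\le r$, let
\[
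\varphi_k(u)=N_k^{-1/2}P_r^{(k)}(u)\{u(1-u)\}^{k/2}.
\]
These are the normalized associated Legendre functions, and $\int_0^1\varphi_k^2=1$ by \eqref{eq:Nk}. The addition theorem for Legendre polynomials, at coincident points, states that $\varphi_0^2+2\sum_{k=1}^r\varphi_k^2=2\omega$. In particular, $\varphi_k^2\le2\omega$.

\emph{Step 1 (reduction).} Take $a=b=[XY]$ and $s=m$, and put $\tau(u)=\frac12\log\{u/(1-u)\}$. Then
\[
\Delta(u,v)=\min(u,v)-uv=\{u(1-u)v(1-v)\}^{1/2}\exp\{-|\tau(u)-\tau(v)|\}.
\]
For $|I|=c\le r$, Step~3 in the proof of Theorem~\ref{thm:exact} therefore gives $\|\bar f_I\|^2=N_cQ_c$, where
\[
Q_c=\int_0^1\!\!\int_0^1\mu(u)\varphi_c(u)\,\mu(v)\varphi_c(v)\exp\{-c|\tau(u)-\tau(v)|\}\,du\,dv .
\]
Thus $Q_c\ge0$, and $Q_c\le1$ by the Cauchy--Schwarz inequality. Put $Q_m=0$. For $|I|=c\le m$, the triangle inequality gives
\[
\|\rho_I\|^2\le c^2\|f_{i,I\setminus i}\|^2=c^2N_{c-1}\E\{X^2\varphi_{c-1}(U)^2\}\le2\omega c^2N_{c-1}.
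\]
Let $\kappa$ be a random variable with the distribution $(\pi_k)$ in \eqref{eq:nu}. By \eqref{eq:pi} and the relation $N_{k+1}=\{\ell-k(k+1)\}N_k$,
\begin{equation}\label{eq:AB}
\begin{aligned}
\mathcal A&:=\sum_{c=1}^m\frac{\|\bar f_{\{1,\ldots,c\}}\|^2}{c!\,(n)_c}=\nu\,\E\Bigl\{\frac{\ell-\kappa(\kappa+1)}{\kappa+1}\,Q_{\kappa+1}\Bigr\},\\
\mathcal B&:=\sum_{c=1}^m\frac{\|\rho_{\{1,\ldots,c\}}\|^2}{c!\,(n)_c}\le2\omega\nu\,\E(\kappa+1).
\end{aligned}
\end{equation}
By \eqref{eq:main}, \eqref{eq:psi} and Minkowski's inequality,
\begin{equation}\label{eq:mink}
\bigl|\Var(\hl_m^{[XY]})^{1/2}-\mathcal A^{1/2}\bigr|\le\mathcal B^{1/2}.
\end{equation}
Since $\mathcal A\le m^2\nu$ and $\mathcal B\le2m^2\nu$, we get $W_{m,n}\le(1+\sqrt2)^2m^2\nu\le6m^2\nu$. Corollary~\ref{cor:indep} gives $W_{m,n}\ge\nu$.

These two bounds imply the first relation in \eqref{eq:worst} for bounded $m$. In Steps 2--5, let $m$ be large and $m\le n^{5/9}$, so that $\theta\le m^{1/5}$.

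\emph{Step 2 (moments of $\kappa$).} We can generate $\kappa$ as a binomial variable with $r$ trials and a success probability $\Pi\sim\mathrm{Beta}(r+1,n-r)$. Its factorial moments are
\[
\E\{(\kappa)_j\}=\prod_{i=0}^{j-1}\frac{(r-i)(r+1+i)}{n+1+i}\le\theta^j .
\]
The identity $\binom rk/\{(k+1)(k+2)\}=\binom{r+2}{k+2}/\{(r+1)(r+2)\}$ also gives
\[
\E\frac1{(\kappa+1)(\kappa+2)}\le\frac{\E(\Pi^{-2})}{(r+1)(r+2)}=\frac{n(n-1)}{\ell(\ell-2)}\le\frac2{\theta^2}.
\]
Consequently,
\begin{equation}\label{eq:mom}
\E(\kappa+1)\le1+\theta,\qquad \E\{(\kappa+1)^2\}\le2(1+\theta)^2,\qquad \E\{(\kappa+1)^{-2}\}\le\frac9{(1+\theta)^2}.
\end{equation}
Put $\Lambda=\nu\ell/(1+\theta)^2$, so that $\Lambda\asymp\min(m,n/m)^2\nu$. By \eqref{eq:AB},
\[
\mathcal B/\Lambda\le C(1+\theta)^3/m\le Cm^{-2/5}.
\]
In view of \eqref{eq:mink}, it suffices to prove that $\sup\mathcal A\asymp\Lambda$.

\emph{Step 3 (Legendre functions).} We use the classical Liouville--Steklov method. Put $2u-1=\sin t$ with $|t|<\pi/2$, and let $y_c(t)=(\cos t)^{1/2}\varphi_c(u)$. The Gegenbauer equation \citep[Section~4.7]{Szego1975} becomes
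\[
y_c''+\omega^2y_c=(c^2-\tfrac14)\,y_c/\cos^2t .
\]
The function $y_c$ has the parity of $r-c$. If $r-c$ is even, put $\chi_c(t)=\cos\omega t$ and $\alpha_c=y_c(0)$. Otherwise put $\chi_c(t)=\sin\omega t$ and $\alpha_c=y_c'(0)/\omega$. Variation of constants gives
\[
y_c(t)=\alpha_c\chi_c(t)+\frac{c^2-1/4}\omega\int_0^t\frac{\sin\omega(t-t')}{\cos^2t'}\,y_c(t')\,dt' .
\]
By Gronwall's inequality, for $c\ge1$,
\begin{equation}\label{eq:gron}
|y_c(t)-\alpha_c\chi_c(t)|\le|\alpha_c|\bigl\{\exp(c^2|\tan t|/\omega)-1\bigr\}.
\end{equation}

For even $j$, let $b_j=2^{-j}\binom j{j/2}\asymp(j+1)^{-1/2}$. If $r-c$ is even, the explicit coefficients of the Legendre polynomial give $2^{-c}|P_r^{(c)}(\frac12)|=(r+c-1)!!/(r-c)!!$. Hence $\alpha_c^2=\varphi_c(\frac12)^2=2\omega\,b_{r-c}b_{r+c}$. If $r-c$ is odd, then $y_c'(0)=(N_{c+1}/N_c)^{1/2}\varphi_{c+1}(\frac12)$, and so
\[
\alpha_c^2=2\omega^{-1}\{\ell-c(c+1)\}\,b_{r-c-1}b_{r+c+1}.
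\]
In both cases,
\begin{equation}\label{eq:alpha}
\alpha_c^2\asymp1\qquad(1\le c\le r/2).
\end{equation}

\emph{Step 4 (upper bound).} Let $1\le c\le r$. If $\cos t\ge c^2/\omega$, then $c\le\omega^{1/2}\le r/2$, and \eqref{eq:gron} and \eqref{eq:alpha} give $\varphi_c^2\cos^2t\le y_c^2\le C$. Otherwise, $\varphi_c^2\le2\omega$ gives $\varphi_c^2\cos^2t\le2c^4/\omega$.

In the integral defining $Q_c$, use
\[
2|\mu(u)\varphi_c(u)\mu(v)\varphi_c(v)|\le\mu(u)^2\varphi_c(v)^2+\mu(v)^2\varphi_c(u)^2 .
\]
Since $dv=2v(1-v)\,d\tau=\frac12\cos^2t\,d\tau$, we obtain
\[
Q_c\le\sup_u\int_0^1\varphi_c(v)^2\exp\{-c|\tau(u)-\tau(v)|\}\,dv\le\frac1c\sup_t\bigl(\varphi_c^2\cos^2t\bigr)\le\frac Cc+\frac{2c^3}\omega .
\]
By \eqref{eq:AB} and \eqref{eq:mom},
\[
\mathcal A\le C\nu\ell\bigl\{(1+\theta)^{-2}+(1+\theta)^2/\omega\bigr\}\le C\Lambda,
\]
because $(1+\theta)^4\le16m^{4/5}$.

\emph{Step 5 (lower bound).} Put $c_0=2(1+\theta)$ and $h=1/(2c_0)\le\frac14$. Markov's inequality gives $\Pr(\kappa+1\le c_0)\ge\frac12$. Hence the integers in $[1,c_0]$ of one parity form a set $\mathcal C$ with $\Pr(\kappa+1\in\mathcal C)\ge\frac14$. All $c\in\mathcal C$ have the same function $\chi_c=\chi$. Define
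\[
\mu_0(u)=(h\cos t)^{-1/2}\chi(t)\,\ind(|t|\le h).
\]
As $du=\frac12\cos t\,dt$, we have $\int_0^1\mu_0^2\le1$. Let $Y$ be uniform on $(0,1)$, and let $X=\{\mu_0(Y)+\zeta\}/\sqrt2$, where $\zeta$ is an independent standard normal variable. The margins are continuous, $\E(X^2)\le1$, and $\mu=\mu_0/\sqrt2$. Regarding $\tau$ as a function of $t$, we have
\[
Q_c=\frac1{8h}\int_{-h}^h\!\int_{-h}^h\chi(t)y_c(t)\,\chi(t')y_c(t')\exp\{-c|\tau(t)-\tau(t')|\}\,dt\,dt' .
\]

Let $c\in\mathcal C$. On $[-h,h]$ we have $d\tau/dt=1/\cos t\le2$, so the exponential factor lies in $[e^{-2},1]$. By \eqref{eq:gron}, $|y_c-\alpha_c\chi|\le\varepsilon|\alpha_c|$ on this interval, where $\varepsilon\le Cc_0/\omega\le Cm^{-4/5}$. For large $m$, we also have $\int_{-h}^h\chi^2\ge h-1/(2\omega)\ge h/2$ and $c_0\le r/2$. With \eqref{eq:alpha}, it follows that
\[
Q_c\ge\frac{\alpha_c^2}{8h}\Bigl\{\frac{e^{-2}h^2}4-4h^2(2\varepsilon+\varepsilon^2)\Bigr\}\ge\frac hC .
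\]
All terms of $\mathcal A$ in \eqref{eq:AB} are nonnegative, and $\ell-c(c-1)\ge\ell/2$ for $c\in\mathcal C$. Therefore
\[
\mathcal A\ge\frac\nu4\cdot\frac\ell{2c_0}\cdot\frac hC=\frac{\Lambda}{64C}.
\]
This proves the first relation in \eqref{eq:worst}. The second follows from \eqref{eq:nu}, because for $m\le n^{5/9}$,
\[
\sum_{j=1}^{m-1}\log\frac{n+j}{n-j}=\frac{m(m-1)}n+O\Bigl(\frac{m^4}{n^3}\Bigr)=\frac{m^2}n+O(1).
\]
This completes the proof. \qed

\end{document}
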